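# A short proof of the main properties of the relaxed constant positive linear dependence constraint qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

For finitely many continuously differentiable constraints on $\mathbb{R}^n$, the relaxed constant positive linear dependence condition (RCPLD) of Andreani, Haeser, Schuverdt and Silva has three known consequences at a feasible point where it holds. The Approximate-KKT condition implies the KKT condition, a local error bound holds, and Abadie's constraint qualification is satisfied. We derive all three from one elementary bound on multipliers. This bound is also valid at nearby infeasible points, so the error bound follows from one application of the mean value theorem at the minimizers of a quadratic penalty function. The argument needs neither second derivatives, nor the local stability of RCPLD, nor Lagrange multipliers for the projection onto the feasible set.

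**Key words:** Nonlinear Programming, Constraint Qualifications, Error Bounds.

**AMS Subject Classification:** 90C30, 49K99, 65K05.

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$, $h:\mathbb{R}^n\to\mathbb{R}^m$ and $g:\mathbb{R}^n\to\mathbb{R}^p$ be continuously differentiable. Our setting is the problem

$$\text{Minimize } f(x),\quad\text{subject to}\quad x\in\Omega=\{z\in\mathbb{R}^n \mid h(z)=0,\ g(z)\le 0\}. \tag{1}$$

For $x\in\Omega$, write $A(x)=\{j\mid g_j(x)=0\}$. For $J\subset A(x)$ and $z\in\mathbb{R}^n$, write

$$K_J(z)=\Big\{\sum_{i=1}^m\lambda_i\nabla h_i(z)+\sum_{j\in J}\mu_j\nabla g_j(z)\ \Big|\ \lambda_i\in\mathbb{R},\ \mu_j\ge0\Big\}.$$

Thus $x$ is a *KKT point* when $-\nabla f(x)\in K_{A(x)}(x)$. A *constraint qualification* is a condition on the constraints that forces every local minimizer satisfying it to be a KKT point.

Andreani, Haeser, Schuverdt and Silva [5] introduced RCPLD as a common weakening of the constant positive linear dependence condition [16] and the relaxed constant rank condition [14]. Their main results concern a point $x\in\Omega$ at which RCPLD holds:

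- if $x$ satisfies the Approximate-KKT condition, then it is a KKT point [5, Theorem 2];
- Abadie's constraint qualification holds at $x$ [5, Theorem 3];
- if $h$ and $g$ have second derivatives near $x$, then a local error bound holds at $x$ [5, Theorem 7].

The first result is what gives convergence of an augmented Lagrangian method under RCPLD. Guo, Zhang and Lin [9] later removed the second derivatives from the third, even under a weaker constraint qualification; see also Chieu and Lee [8]. We prove all three results for continuously differentiable data. The statements are therefore known, and our contribution is the proof.

In [5] the three results have separate proofs, each with its own passage through Carathéodory's lemma and a normalized sequence of multipliers. The proof of Abadie's condition also needs a reduction to the implicit equalities of the linearized system. The proof of the error bound has four stages:

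1. RCPLD persists at nearby feasible points.
2. RCPLD is a constraint qualification, so projections onto $\Omega$ have Lagrange multipliers.
3. These multipliers can be chosen bounded.
4. A criterion from [14] turns bounded multipliers into an error bound.

The parametric version of Mehlitz and Minchenko [13, Theorems 3.2 and 3.3] follows the same plan. The nonsmooth extension of Xu and Ye [17] also begins by establishing the first two stages. Another line of work studies error bounds through reformulations of the constraints that satisfy the Mangasarian–Fromovitz condition [3].

Our observation is that the bound in stage 3 does not require a feasible point, and that it can be obtained without enlarging the set of inequalities that carry a multiplier (Lemma 1). We may therefore use it at minimizers of a penalty function. There, multipliers come from setting a gradient to zero, and only violated inequalities carry one. Stages 1 and 2 disappear, and stage 4 becomes a short computation. The other two results take a few lines each.

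The individual devices are classical. Combining a representation of minimal support with compactness is a standard way to show that finitely generated cones are closed; see [7, Proposition 2.41] and Kager [11]. The same elimination step underlies [5, Lemma 2]. Our constant is a nonlinear counterpart of the Hoffman constant [10] in the form studied in [15]. The penalty device goes back at least to McShane [12] and appears in the proof of [5, Theorem 3]. Pairing a multiplier equation with the displacement is the usual step in error bound proofs; compare [13, Lemma 3.1].

Our notation is as follows:

- $\|\cdot\|$ is the Euclidean norm, and $\operatorname{supp}\mu=\{j\mid\mu_j\ne0\}$;
- $r(z)=\max\{\|h(z)\|_\infty,\|\max\{0,g(z)\}\|_\infty\}$ is the residual;
- $P(z)=\|h(z)\|^2+\|\max\{0,g(z)\}\|^2$ is the quadratic penalty. It is continuously differentiable and satisfies $P\ge r^2$.

## 2 Bounded multipliers under RCPLD

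A pair of finite families $(\{a_i\},\{b_j\})$ is *positive-linearly dependent* if $\sum\lambda_ia_i+\sum\mu_jb_j=0$ for some $(\lambda,\mu)\ne0$ with $\mu\ge0$. Otherwise it is *positive-linearly independent*.

**Definition 1 (RCPLD, [5])** *Let $x\in\Omega$, and choose $I\subset\{1,\dots,m\}$ so that $\{\nabla h_i(x)\}_{i\in I}$ is a basis of $\operatorname{span}\{\nabla h_i(x)\}_{i=1}^m$. RCPLD holds at $x$ if, for all $z$ in some neighborhood $N(x)$ of $x$:*

- *the rank of $\{\nabla h_i(z)\}_{i=1}^m$ equals $|I|$;*
- *the family $\{\nabla h_i(z)\}_{i\in I}\cup\{\nabla g_j(z)\}_{j\in J}$ is linearly dependent for each $J\subset A(x)$ such that $(\{\nabla h_i(x)\}_{i\in I},\{\nabla g_j(x)\}_{j\in J})$ is positive-linearly dependent.*

With $x$ and $I$ fixed, we associate with $(\lambda,\mu)\in\mathbb{R}^I\times\mathbb{R}^{A(x)}$ the scalar function

$$c_{\lambda,\mu}=\sum_{i\in I}\lambda_ih_i+\sum_{j\in A(x)}\mu_jg_j .$$

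The next lemma is the only place where Definition 1 is used.

**Lemma 1** *Suppose that RCPLD holds at $x\in\Omega$. Then there are $\kappa>0$ and a neighborhood $U$ of $x$ such that, for all $z\in U$ and $J\subset A(x)$, every $v\in K_J(z)$ can be written as*

$$v=\nabla c_{\lambda,\mu}(z)\quad\text{with}\quad\mu\ge0,\quad\operatorname{supp}\mu\subset J,\quad\|(\lambda,\mu)\|_1\le\kappa\|v\|. \tag{2}$$

**Proof:** Call $S\subset A(x)$ *regular* if $(\{\nabla h_i(x)\}_{i\in I},\{\nabla g_j(x)\}_{j\in S})$ is positive-linearly independent. The empty set is regular. The set

$$Q=\bigcup_{S\text{ regular}}\{(\lambda,\mu)\mid\mu\ge0,\ \operatorname{supp}\mu\subset S,\ \|(\lambda,\mu)\|_1=1\}$$

is compact, and $\nabla c_{\lambda,\mu}(x)\ne0$ on $Q$. By continuity and homogeneity, there are $\kappa>0$ and a neighborhood $U\subset N(x)$ of $x$ such that

$$\|(\lambda,\mu)\|_1\le\kappa\|\nabla c_{\lambda,\mu}(z)\|\quad\text{whenever } z\in U,\ \mu\ge0\text{ and }\operatorname{supp}\mu\text{ is regular.} \tag{3}$$

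Let $z\in U$ and $v\in K_J(z)$. Taking $\mu=0$ in (3) shows that $\{\nabla h_i(z)\}_{i\in I}$ is linearly independent. By the rank condition, it spans all the $\nabla h_i(z)$. Hence $v=\nabla c_{\lambda,\mu}(z)$ for some $(\lambda,\mu)$ with $\mu\ge0$ and $\operatorname{supp}\mu\subset J$. Choose such a pair with $S=\operatorname{supp}\mu$ as small as possible. By (3), it suffices to show that $S$ is regular.

If it is not, RCPLD gives $(\alpha,\beta)\ne0$ with $\operatorname{supp}\beta\subset S$ and $\nabla c_{\alpha,\beta}(z)=0$. By (3), $\beta\neq0$, so after a change of sign some $\beta_j$ is positive. Let $t=\min\{\mu_j/\beta_j\mid\beta_j>0\}$. Then $(\lambda-t\alpha,\mu-t\beta)$ also represents $v$, and $\mu-t\beta$ is nonnegative with support strictly contained in $S$. This contradicts the choice of $S$. $\square$

**Definition 2 (AKKT, [4])** *A point $x\in\Omega$ satisfies the* Approximate-KKT condition *if $\nabla f(x^k)+v^k\to0$ for some $x^k\to x$ and $v^k\in K_{A(x)}(x^k)$.*

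**Theorem 1** *If RCPLD and AKKT hold at $x\in\Omega$, then $x$ is a KKT point.*

**Proof:** The vectors $v^k$ converge to $-\nabla f(x)$. By Lemma 1, for large $k$ we have $v^k=\nabla c_{\lambda^k,\mu^k}(x^k)$ with $\mu^k\ge0$ and $\{(\lambda^k,\mu^k)\}$ bounded. Any limit point $(\lambda,\mu)$ gives $-\nabla f(x)=\nabla c_{\lambda,\mu}(x)\in K_{A(x)}(x)$. $\square$

In later terminology, this says that RCPLD implies the cone-continuity property [6].

## 3 The error bound and Abadie's constraint qualification

**Theorem 2** *Suppose that RCPLD holds at $x\in\Omega$, and let $\kappa$ be as in Lemma 1. Then there is $\delta>0$ such that*

$$\min_{z\in\Omega}\|z-y\|\le2\kappa\,r(y)\quad\text{whenever }\|y-x\|\le\delta.$$

**Proof:** Choose $\delta>0$ so that the closed ball $B$ with center $x$ and radius $2\delta$ has the following properties:

- $B\subset U$;
- $g_j<0$ on $B$ for every $j\notin A(x)$;
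- for each of the gradients $\nabla h_i$ and $\nabla g_j$, any two values on $B$ differ by at most $1/(2\kappa)$ in norm.

Fix $y$ with $\|y-x\|\le\delta$. For $k\ge1$, let $z^k$ minimize the coercive function $\|z-y\|^2+kP(z)$ over $\mathbb{R}^n$. Comparison with $z=x$ gives

$$\|z^k-y\|^2+k\,r(z^k)^2\le\delta^2,$$

so $z^k\in B$ and $r(z^k)\to0$. Put $d=y-z^k$ and $J=\{j\mid g_j(z^k)>0\}\subset A(x)$. Stationarity of $z^k$ reads

$$d=k\sum_{i=1}^mh_i(z^k)\nabla h_i(z^k)+k\sum_{j\in J}g_j(z^k)\nabla g_j(z^k)\in K_J(z^k).$$

Let $(\lambda,\mu)$ represent $d$ as in (2), and write $c=c_{\lambda,\mu}$. Then $\nabla c(z^k)=d$, and for every $u\in B$,

$$\|\nabla c(u)-d\|\le\frac{\|(\lambda,\mu)\|_1}{2\kappa}\le\frac{\|d\|}{2}.$$

By the mean value theorem, for some $u$ between $z^k$ and $y$,

$$\tfrac12\|d\|^2\le\nabla c(u)^Td=c(y)-c(z^k)\le\kappa\|d\|\,\big(r(y)+r(z^k)\big).$$

For the last inequality, $c(y)\le\|(\lambda,\mu)\|_1\,r(y)$ because $\mu\ge0$, and $-c(z^k)\le\|\lambda\|_1\,r(z^k)$ because $g_j(z^k)>0$ on $\operatorname{supp}\mu$. Therefore

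$$\|y-z^k\|\le2\kappa\big(r(y)+r(z^k)\big).$$

Since $z^k\in B$ and $r(z^k)\to0$, the sequence $\{z^k\}$ has a limit point $z\in\Omega$, and $\|y-z\|\le2\kappa\,r(y)$. $\square$

The tangent cone $T_\Omega(x)$ consists of the limits of $(x^k-x)/t_k$ with $x^k\in\Omega$ and $t_k\downarrow0$. The linearized cone is

$$V_\Omega(x)=\{d\mid\nabla h_i(x)^Td=0,\ i=1,\dots,m;\ \ \nabla g_j(x)^Td\le0,\ j\in A(x)\}.$$

Abadie's constraint qualification [1] is the equality of these two cones. It follows from the error bound in the standard way.

**Theorem 3** *If RCPLD holds at $x\in\Omega$, then $T_\Omega(x)=V_\Omega(x)$.*

**Proof:** A first order expansion of the constraints gives $T_\Omega(x)\subset V_\Omega(x)$. It also gives $r(x+td)=o(t)$ as $t\downarrow0$ for each $d\in V_\Omega(x)$. Theorem 2 then provides points $x_t\in\Omega$ with $\|x_t-x-td\|=o(t)$, so $d\in T_\Omega(x)$. $\square$

**Corollary 1** *A local minimizer $x$ of (1) at which RCPLD holds is a KKT point.*

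**Proof:** We have $\nabla f(x)^Td\ge0$ for all $d\in T_\Omega(x)=V_\Omega(x)$. By Farkas' lemma, this is equivalent to $-\nabla f(x)\in K_{A(x)}(x)$. $\square$

## 4 Application to an augmented Lagrangian method

For completeness, we recover the convergence results of [5, Corollaries 2 and 3]. This section follows the usual reasoning of [2, 5].

Add to (1) continuously differentiable *lower-level* constraints $\underline h(x)=0$ and $\underline g(x)\le0$. The method uses bounded sequences $\{\bar\lambda^k\}\subset\mathbb{R}^m$ and $\{\bar\mu^k\}\subset\mathbb{R}^p_+$, nonnegative tolerances $\varepsilon_k\to0$, and parameters $\rho_1>0$, $\tau\in(0,1)$, $\eta>1$.

**Algorithm** At iteration $k$, find $x^k$, $v^k$ and $w^k\ge0$ such that, with $\lambda^k=\bar\lambda^k+\rho_kh(x^k)$ and $\mu^k=\max\{0,\bar\mu^k+\rho_kg(x^k)\}$,

$$\Big\|\nabla f(x^k)+\sum_i\lambda_i^k\nabla h_i(x^k)+\sum_j\mu_j^k\nabla g_j(x^k)+\sum_iv_i^k\nabla\underline h_i(x^k)+\sum_jw_j^k\nabla\underline g_j(x^k)\Big\|\le\varepsilon_k, \tag{4}$$

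$$\|\underline h(x^k)\|\le\varepsilon_k,\qquad\|\max\{0,\underline g(x^k)\}\|\le\varepsilon_k,\qquad w_j^k=0\ \text{ if }\ \underline g_j(x^k)<-\varepsilon_k. \tag{5}$$

Set $V^k=\max\{g(x^k),-\bar\mu^k/\rho_k\}$ and $\theta_k=\max\{\|h(x^k)\|,\|V^k\|\}$. Choose $\rho_{k+1}\ge\rho_k$, with $\rho_{k+1}\ge\eta\rho_k$ if $k>1$ and $\theta_k>\tau\theta_{k-1}$.

The first three terms in (4) form the gradient of the augmented Lagrangian.

**Corollary 2** *Let $x^*$ be a limit point of a sequence $\{x^k\}$ generated by the Algorithm.*

*(a) If $x^*$ satisfies all the constraints and the full system satisfies RCPLD at $x^*$, then $x^*$ is a KKT point for minimizing $f$ subject to all the constraints.*

*(b) If the lower-level system satisfies RCPLD at $x^*$, then $x^*$ is a KKT point for minimizing $P$ subject to the lower-level constraints.*

**Proof:** By the update rule, either $\rho_k\to\infty$ or $\theta_k\to0$. Pass to a subsequence with $x^k\to x^*$. By (5), $x^*$ satisfies the lower-level constraints, and $w_j^k=0$ for large $k$ whenever $\underline g_j(x^*)<0$.

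(a) If $g_j(x^*)<0$, then $\bar\mu_j^k+\rho_kg_j(x^k)<0$ for large $k$. This is clear when $\rho_k\to\infty$. When $\theta_k\to0$, it follows because eventually $V_j^k>g_j(x^k)$. Hence $\mu_j^k=0$ for large $k$. So (4) gives AKKT at $x^*$, and Theorem 1 applies.

(b) If $\theta_k\to0$, then $P(x^*)=0$, so $\nabla P(x^*)=0$ and zero multipliers suffice. If $\rho_k\to\infty$, multiply (4) by $2/\rho_k$. The sum of the first three terms then tends to $\nabla P(x^*)$, as does $\nabla P(x^k)$. This gives AKKT for the objective $P$ and the lower-level constraints, and Theorem 1 applies again. $\square$

## 5 Final Remarks

For affine constraints, Theorem 1 amounts to the closedness of finitely generated cones, and Theorem 2 is the local form of Hoffman's error bound. The proofs above are close to the textbook proofs of these two facts, with a base point that is allowed to move.

For Theorem 1 alone the saving is modest, since Lemma 1 contains the same elimination step as [5]. The main saving is in Theorems 2 and 3, which now need nothing about RCPLD beyond that lemma. Our comparison is with the proofs in [5] and [13] and the plan of [17]; the latter two treat more general systems. We know [8] and [9] only from summaries, chiefly those in [13, 17], and have not compared our argument with theirs line by line.

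Finally, Lemma 1 loses no information, because its conclusion implies RCPLD. Taking $J=\emptyset$ shows that $\{\nabla h_i(z)\}_{i\in I}$ spans all the equality gradients, which gives the rank condition near $x$. Next, suppose that $\nabla c_{\lambda,\mu}(x)=0$ with $\mu\ge0$, $\operatorname{supp}\mu\subset J$ and $\|(\lambda,\mu)\|_1=1$. If the gradients indexed by $I$ and $J$ are linearly independent at $z\in U$, then $(\lambda,\mu)$ is the only possible representation of $\nabla c_{\lambda,\mu}(z)$ in (2). This forces $1\le\kappa\|\nabla c_{\lambda,\mu}(z)\|$, which fails for $z$ close to $x$. Thus RCPLD is equivalent to the uniform bound (2).
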